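# A Convergence Exponent and a Rate Gap for Polynomial Spatiotemporal Tubes among Semialgebraic Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal tubes (STTs) for temporal reach-avoid-stay tasks can be synthesized by optimizing a safety margin over polynomial boundaries of a chosen degree $d$. This paper asks how much margin is lost by that choice. We consider a fixed task, in any dimension, whose unsafe set is semialgebraic in space and time. The obstacles may move, deform, appear and vanish. Let $E_d$ be the margin lost relative to continuous tubes. We first prove that the exponent $\alpha=\lim \log(1/E_d)/\log d$ always exists in $(0,\infty]$. We then prove that $\alpha=\infty$ exactly when a $C^\infty$ optimal tube exists, and that in this case $E_d\le Ce^{-cd/\log d}$, with constants depending on the task. Intermediate rates such as $d^{-\log d}$ or $e^{-\sqrt d}$ therefore never occur. Three case studies show that every positive rational exponent is attained, that logarithmic corrections can appear, and that the order $d/\log d$ cannot be improved.

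## 1 Introduction

An autonomous system must often reach a target at a prescribed time while avoiding obstacles that change along the way. Spatiotemporal tubes [1, 2] split this task in two. A moving box is planned offline, and a model-free feedback law is then used to confine the output to it. Das, Basu and Jagtap [1] obtain the box from a robust optimization program (ROP) over a finite basis, which is polynomial in all their examples. They observe that raising the degree buys flexibility at a computational price. This leads to a question: *how fast does the optimal margin improve with the degree?*

Convergence itself follows from the Weierstrass theorem. Results of this kind are known for time-varying semidefinite programs [3] and for motion planning [4]. Classical approximation theory [5, 6] supplies rates once a particular function is to be approximated. Here, however, no function is given. The program is nonconvex, an optimal tube need not exist or be unique, and the best route may depend on the degree. For arbitrary continuous obstacle motion, every rate is possible (Remark 5.2).

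Semialgebraic sets are a flexible model of moving obstacles [7], and they have more structure. Fernando and Ueno [8, 9] construct polynomial paths through open semialgebraic sets joined by analytic bridges, with degree estimates for unions of polyhedra. In parametric approximation, a change of parameter gives the rate $e^{-c\sqrt d}$ for piecewise analytic graphs [10]. The Yomdin–Gromov lemma and its refinements [11, 12] cover semialgebraic sets by charts with controlled derivatives. These methods rely on the freedom to reparametrize. A tube among moving obstacles lacks that freedom, because the obstacles fix the clock.

In this paper, we prove that every task with a semialgebraic unsafe set falls into exactly one of two cases:

- No $C^\infty$ optimal tube exists, and $E_d=d^{-\alpha+o(1)}$ for some $0<\alpha<\infty$.
- A $C^\infty$ optimal tube exists, and $E_d\le Ce^{-cd/\log d}$.

To our knowledge, neither the existence of the exponent nor this gap was known. Both proofs localize the difficulty at finitely many critical times. They use the Yomdin–Gromov lemma and Greenberg's approximation theorem [13]. The fast construction borrows the double exponential substitution of Takahasi and Mori [14], whose rate $e^{-cd/\log d}$ is familiar from quadrature [15].

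## 2 Preliminaries and Problem Formulation

### 2.1 Notation

The maximum norm is written $|\cdot|$, and $\operatorname{dist}$ refers to it. We put $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may depend on the task and change between lines. They never depend on $d$ or $\varepsilon$. The relation $a\asymp b$ means $cb\le a\le Cb$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Its *complexity* bounds their number and degrees. A map is semialgebraic if its graph is, and *Nash* if it is also real analytic.

The horizon $[0,t_c]$ is rescaled to $I=[-1,1]$. *Angular* lengths and distances on $I$ are measured in $\theta=\arccos t$, and $\partial=d/d\theta$. The standard results that we use are stated in Appendix A as (A1)–(A7).

### 2.2 Task Definition

A task consists of:

- an output box $\mathbf Y=\prod_{i=1}^n[Y_{i,L},Y_{i,U}]$;
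- unsafe sets $\mathbf U(t)\subseteq\mathbf Y$ for $t\in I$;
- minimum tube widths $w_i>0$;
- an initial box $z^-$ and a final box $z^+$.

A box $\prod_i[\ell_i,u_i]$ is identified with the point $z=(\ell,u)\in\mathbb R^N$, where $N=2n$.

**Assumption 1.** The set $\{(t,y):y\in\mathbf U(t)\}$ is semialgebraic.

No convexity, speed bound or continuity in time is required.

### 2.3 Problem Formulation

The constraints of the ROP in [1] are collected in the function

$$
\Phi(t,z)=\max\Big\{\max_i\{Y_{i,L}-\ell_i,\ u_i-Y_{i,U},\ \ell_i-u_i+w_i\},\ \sup_{y\in\mathbf U(t)}\min_i\min\{y_i-\ell_i,\ u_i-y_i\}\Big\}.
$$

**Definition 2.1.** A *tube* is a continuous map $\gamma:I\to\mathbb R^N$ with $\gamma(\pm1)=z^\pm$. Its cost is $\eta(\gamma)=\sup_t\Phi(t,\gamma(t))$. Let $\eta_\infty$ be the infimum of the cost over all tubes, and $\eta_d$ the infimum over polynomial tubes of degree at most $d$. The *loss* is

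$$E_d=\eta_d-\eta_\infty.$$

A tube is *optimal* if its cost is $\eta_\infty$.

Thus $\eta_d$ is the value of the ROP with basis $1,t,\dots,t^d$. A $C^1$ tube of negative cost is an STT in the sense of [1], with margin $-\eta(\gamma)$.

**Problem 2.2.** Under Assumption 1, how can $E_d$ behave as $d\to\infty$?

The function $\Phi$ is semialgebraic, has bounded sublevel sets, and satisfies

$$|\Phi(t,z)-\Phi(t,z')|\le2|z-z'|.\tag{1}$$

If a polynomial is within $\delta$ of a tube, adding an affine function restores the end values and leaves an error of at most $2\delta$. Hence $E_d\downarrow0$ by the Weierstrass theorem. Each $\eta_d$ is attained, by compactness.

For $0\le\varepsilon\le1$, put

$$X^\varepsilon=\{(t,z):\Phi(t,z)\le\eta_\infty+\varepsilon\}.$$

The fibres $X^\varepsilon_t$ are nonempty, compact, and contained in a fixed ball $|z|\le R$ with $R\ge1$. A *section* is a map $f$ with $f(t)\in X_t^\varepsilon$.

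Suppose that $X^\varepsilon$ is trivial over an open interval $J$ in the sense of (A2). We call the connected components of its part over $J$ *channels*. The fibres of a channel are components of $X^\varepsilon_t$ and vary continuously with $t$. Any two points of a channel over different times are joined by a continuous section.

## 3 Convergence Exponent of Polynomial Tubes

The number of unknowns in the ROP grows with $d$, so quantifier elimination does not apply to $E_d$ directly. We therefore compare the ROP with a problem of bounded size.

**Theorem 3.1.** Under Assumption 1, the limit

$$\alpha=\lim_{d\to\infty}\frac{\log(1/E_d)}{\log d}$$

exists in $(0,\infty]$, with the convention $\log(1/0)=\infty$.

**Proof.** Let $D(\varepsilon)=\min\{d\ge1:E_d\le\varepsilon\}$. Fix an integer $r\ge2$. In this proof, constants may also depend on $r$, and $\varepsilon>0$ is small.

*Step (i): a problem of bounded size.* Apply (A2) to the family $X^\varepsilon$ over the $(\varepsilon,t)$-plane, and refine the resulting partition cylindrically. This gives finite sets $\Sigma^\varepsilon\subset I$ that contain $\pm1$, have bounded size, and depend semialgebraically on $\varepsilon$. The set $X^\varepsilon$ is trivial over each interval of $I\setminus\Sigma^\varepsilon$.

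The trivializations give each channel a continuous *reference section* $f$. The channels and these sections form finitely many semialgebraic families. By (A4), we may enlarge $\Sigma^\varepsilon$ so that

$$|\partial^kf|\le C\rho^{-k}\qquad(0\le k\le r)\tag{2}$$

at angular distance $\rho$ from $\Sigma^\varepsilon$.

For $0<h\le1$, call the components of the closed angular $h$-neighbourhood of $\Sigma^\varepsilon$ *windows*. Say that $h$ is *admissible* if some tube with graph in $X^\varepsilon$ is a polynomial of degree less than $r$ on each window.

Equivalently, each window carries such a polynomial section, the values at $\pm1$ are $z^\pm$, and the facing end values of consecutive polynomials lie in the same channel. This is a first-order condition on $(\varepsilon,\tan h)$.

Let $h_r(\varepsilon)$ be the supremum of the admissible $h$. Step (ii) shows that it is positive. By (A1),

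$$h_r(\varepsilon)\asymp\varepsilon^{\beta_r}\quad\text{for some rational }\beta_r\ge0.\tag{3}$$

*Step (ii): from a polynomial tube to windows.* Let $p$ be a tube of degree at most $d=D(\varepsilon)$ in $X^\varepsilon$. Take $h\le1/d$, and form the windows of $\Sigma^{2\varepsilon}$.

Each window has angular length at most $Ch$. Its ordinary length is therefore at most $Chd\,\Delta_d(t)$ for every $t$ in it, where

$$\Delta_d(t)=d^{-1}\sqrt{1-t^2}+d^{-2}.$$

By (A6), $|p^{(r)}(t)|\le C\Delta_d(t)^{-r}$. On each window, replace $p$ by its interpolant at $r$ nodes that include both ends. This preserves continuity and changes $p$ by at most $C(hd)^r$.

For $h=c\varepsilon^{1/r}/d$, the change is at most $\varepsilon/2$. By (1), the new tube lies in $X^{2\varepsilon}$. Hence

$$D(\varepsilon)\ge c\,\varepsilon^{1/r}/h_r(2\varepsilon).\tag{4}$$

*Step (iii): from windows to a polynomial tube.* Choose an admissible $h>h_r(\varepsilon)/2$ and a tube that witnesses it. We keep its window polynomials. In each gap between windows, we use the reference section of the channel that the tube follows. It remains to switch smoothly between the two.

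Consider a window with polynomial $P$ and an adjacent gap with reference section $f$. Let $T$ be the part of the window within angular distance $h/2$ of that gap. Then $T$ has angular distance at least $h/2$ from $\Sigma^\varepsilon$, and $P$ and $f$ lie in the same channel over $T$.

By (A3), there is a semialgebraic map $\Psi(t,s)$ of bounded complexity such that, for $t\in T$,

$$\Psi(t,s)\in X_t^\varepsilon,\qquad\|\Psi(t,\cdot)\|_{C^r(\mathbb R)}\le C.$$

It equals $P(t)$ for $s\le1/3$ and $f(t)$ for $s\ge2/3$. It need not be regular in $t$, so we sample it in $s$.

Fix $\varphi\in C_c^\infty(\mathbb R)$ such that $\sum_{j\in\mathbb Z}Q(j)\varphi(s-j)=Q(s)$ whenever $\deg Q<r$. Such a function is obtained by patching Lagrange interpolants at consecutive integers with a shift-invariant partition of unity. Put

$$\nu=\lceil C\varepsilon^{-1/r}\rceil,\qquad\widetilde\Psi(t,s)=\sum_j\Psi(t,j/\nu)\,\varphi(\nu s-j).$$

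Taylor's formula gives $|\widetilde\Psi-\Psi|\le\varepsilon/4$. Also, $\widetilde\Psi$ equals $P(t)$ near $s=0$ and $f(t)$ near $s=1$.

Apply (A4) to the maps $\Psi(\cdot,j/\nu)$ for $0\le j\le\nu$. Together they have $O(\nu)$ exceptional points in $T$. Let $T'$ be the angular middle third of the longest remaining piece. It has angular length at least $ch/\nu$, and on it

$$|\partial^k\Psi(\cdot,j/\nu)|\le C(\nu/h)^k\qquad(0\le k\le r).$$

Let $s(\theta)$ run affinely from $0$ to $1$ across $T'$, towards the gap. Then $\widetilde\Psi(\cos\theta,s(\theta))$ switches from $P$ to $f$. Only boundedly many terms of the sum are nonzero at any point, so its $r$-th derivative is at most $C(\nu^2/h)^r$.

Make this switch at both ends of every gap, and call the result $G(\theta)$. On the remaining pieces, $|G^{(r)}|\le Ch^{-r}$. For reference sections this is (2). For window polynomials it follows from Markov's inequality in the variable $\tan((\theta-\theta_0)/2)$, where $\theta_0$ is the centre of the window.

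Near $0$ and $\pi$, the map $G$ is a polynomial in $\cos\theta$. Its even periodic extension is therefore $C^r$. Jackson's theorem gives a polynomial in $\cos\theta$ of degree $d$ with error at most $C(\nu^2/(hd))^r$. This is at most $\varepsilon/8$ when $d\ge C\varepsilon^{-1/r}\nu^2/h$.

After the end values are corrected, this polynomial is within $\varepsilon/2$ of $X_t^\varepsilon$ at every time. Thus

$$D(2\varepsilon)\le C\varepsilon^{-3/r}/h_r(\varepsilon).\tag{5}$$

*Step (iv): passage to the limit.* Combining (3)–(5) gives

$$
\beta_r-\frac1r\le\liminf_{\varepsilon\to0}\frac{\log D(\varepsilon)}{\log(1/\varepsilon)}
\le\limsup_{\varepsilon\to0}\frac{\log D(\varepsilon)}{\log(1/\varepsilon)}\le\beta_r+\frac3r.
$$

Since $r$ is arbitrary, the limit exists and equals some $\beta\in[0,\infty)$. Finally, $E_d\le\varepsilon$ if and only if $d\ge D(\varepsilon)$. The theorem follows with $\alpha=1/\beta$. ∎

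**Remark 3.2.** In particular, the loss decays at least like a power of $d$. This holds even when obstacles jump and no optimal tube exists.

## 4 Rate Gap and Fast Tube Design

We now work with $X=X^0$. The function $\Phi$ is discontinuous at only finitely many times. Indeed, its discontinuity set is semialgebraic of dimension at most $N$, while (1) shows that each nonempty time slice of that set has interior in $\mathbb R^N$.

By (A1) and (A2), we can therefore fix

$$\Sigma=\{-1=t_0<\dots<t_m=1\},\qquad J_i=(t_{i-1},t_i),$$

such that, over each $J_i$, the function $\Phi$ is continuous, $X$ is trivial, and every channel has a Nash section. Channels are then closed in $J_i\times\mathbb R^N$. Put $Z_0=\{z^-\}$, $Z_m=\{z^+\}$, and $Z_i=X_{t_i}$ otherwise.

**Definition 4.1.** A *route* is a choice of a channel $A_i$ over each $J_i$. A *passage* of the route at $t_i$ is a Nash map $g$ on a real neighbourhood of $t_i$ such that $g(t_i)\in Z_i$ and

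$$(t,g(t))\in A_j\quad\text{for }t\in J_j\text{ near }t_i,\quad j=i,i+1.$$

At $t_0$ and $t_m$, conditions on the missing side are omitted, here and below.

Passages are analogues of the bridges in [8, 9], with time as the compulsory parameter. The first lemma shows that a missing passage is an obstruction of finite order.

**Lemma 4.2.** Suppose that a route has no passage at $t_i$. Then there are positive integers $r,k$ with the following property for all large $M$. If a polynomial $P$ of degree less than $r$ has Taylor coefficients at $t_i$ bounded by $M$, and

$$
\operatorname{dist}(P(t_i),Z_i)\le\delta,\qquad
\operatorname{dist}((t,P(t)),A_j)\le\delta+M|t-t_i|^r\tag{6}
$$

for $t\in J_j$ and $j=i,i+1$, then $\delta>M^{-k}$.

**Proof.** Translate time so that $t_i=0$.

*Step (i).* We claim that, for some $r$, no polynomial satisfies (6) with $\delta=0$, whatever the value of $M$. Suppose instead that there is such a polynomial $P_r$ for every $r$.

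By (A1), the closures of $A_i$ and $A_{i+1}$ are finite unions of pieces defined by inequalities $q(t,z)\ge0$. Pass to a subsequence so that, for each of these finitely many $q$, the order of $q(t,P_r(t))$ at $0$ is either a finite constant or tends to infinity.

Apply (A5) to the polynomials $q$ of the second kind. For large $r$, it gives Nash germs $g_r$ along which they all vanish, with $\operatorname{ord}(g_r-P_r)\to\infty$. Fix $r$ so large that both $r$ and $\operatorname{ord}(g_r-P_r)$ are positive and exceed all the constant orders. Then $g_r(0)=P_r(0)\in Z_i$.

Along some sequence $t\downarrow0$, the point $(t,P_r(t))$ is within $O(t^r)$ of one fixed piece of $\overline{A_{i+1}}$. Every $q$ defining that piece satisfies $q(t,P_r(t))\ge-O(t^r)$ along the sequence. If $q$ is of the first kind, its leading coefficient along $P_r$ is therefore positive, and $q(t,g_r(t))$ has the same leading term. If $q$ is of the second kind, then $q(t,g_r(t))=0$.

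Thus $(t,g_r(t))$ lies in $\overline{A_{i+1}}$, and hence in $A_{i+1}$, for small $t>0$. The same argument applies to the same germ for $t<0$. So $g_r$ is a passage, which is a contradiction.

*Step (ii).* Fix $r$ as in the claim. Let $\delta(M)$ be the least $\delta$ in (6) over the compact set of polynomials allowed in the statement. It is attained, so it is positive by Step (i). It is semialgebraic in $M$, so (A1) gives the bound. ∎

The second lemma shows that, at a suitably chosen time, one can move analytically within a channel.

**Lemma 4.3.** Let $f,g$ be Nash sections of one channel over an open interval $J$. There are an open subinterval $J'$ and maps $\Psi_1,\dots,\Psi_l$, analytic near $J'\times[0,1]$, such that $\Psi_j(t,s)\in X_t$ on $J'\times[0,1]$ and

$$\Psi_1(\cdot,0)=f,\qquad\Psi_j(\cdot,1)=\Psi_{j+1}(\cdot,0),\qquad\Psi_l(\cdot,1)=g.$$

**Proof.** In a trivialization, $f$ and $g$ are maps from $J$ to one connected semialgebraic set. Contract both maps to points and join these points by a path. This gives a continuous semialgebraic homotopy $H(t,s)\in X_t$ from $f$ to $g$.

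After $J$ is shrunk, (A1) divides $J\times[0,1]$ by Nash graphs into bands on whose interiors $H$ is Nash. Cut each band along its midline. Rescale each half affinely in $s$ so that the midline becomes $s=1$.

On one half, each coordinate of $H$ satisfies an irreducible polynomial equation $Q(t,s,H)=0$. Write the product of its leading coefficient and discriminant as $s^aB(t,s)$, with $B(t,0)\not\equiv0$. Choose $t^*\in J$ with $B(t^*,0)\ne0$.

Near $(t^*,0)$, the roots of $Q$ form an unramified cover of the product of a disc and a punctured disc. For some integer $k\ge1$, the function $H(t,s^k)$ is therefore holomorphic there, with at most a pole along $s=0$. It is bounded for real $t$ and $s>0$, so its polar part vanishes.

Shrink $J$ successively for all coordinates and all halves, and use a common multiple of the integers $k$. Reversing $s$ on every second half gives the required maps. ∎

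**Theorem 4.4.** Under Assumption 1, the following are equivalent.

(a) There is an optimal tube of class $C^\infty$.

(b) The exponent $\alpha$ is infinite.

(c) Some route has a passage at every point of $\Sigma$.

(d) There are $c,C>0$ such that $E_d\le Ce^{-cd/\log d}$ for all $d\ge2$.

If these conditions fail, then $E_d=d^{-\alpha+o(1)}$ with $0<\alpha<\infty$.

**Proof.** Jackson's theorem and (1) give (a)⇒(b), and (d)⇒(b) is immediate. The last assertion follows from Theorem 3.1. Three stages remain.

**Stage 1: (b)⇒(c).** Suppose that (c) fails. Let $\tau>0$ be small.

Over times with $\operatorname{dist}(t,\Sigma)\ge\tau$, the fibres of distinct channels have a positive minimum distance, by compactness. This minimum is semialgebraic in $\tau$. It is therefore at least $3\tau^{k_0}$ for some integer $k_0\ge1$.

Now consider the points $(t,z)$ with $|z|\le R$ and $\operatorname{dist}(z,X_t)\ge\tau^{k_0}$, where either $t\in\Sigma$ or $\operatorname{dist}(t,\Sigma)\ge\tau$. They form a compact set on which $\Phi-\eta_\infty$ is continuous and positive. By (A1), it is at least $\tau^{k_1}$ there, for some $k_1\geq 1$.

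Put $\tau=d^{-K}$, and suppose that $E_d<\tau^{k_1}$. Let $p$ attain $\eta_d$. At all the times just considered, $p(t)$ is within $\tau^{k_0}$ of $X_t$. By the separation of the channels, $p$ follows a single channel $A_j$ over each $J_j$ at those times. These channels form a route.

Markov's inequality gives $|p^{(l)}|\le Rd^{2l}$. Using $l=1$ to cover the times near $\Sigma$, we obtain

$$\operatorname{dist}(p(t_i),Z_i)\le\tau,\qquad\operatorname{dist}((t,p(t)),A_j)\le Cd^2\tau\quad(t\in J_j).$$

The route lacks a passage at some $t_i$. Take $r,k$ from Lemma 4.2. The Taylor polynomial of $p$ at $t_i$ of degree $r-1$ satisfies (6) with $M=Rd^{2r}$ and $\delta=Cd^{2-K}$.

There are finitely many routes, so we can fix $K$ in advance with $K>2+2rk$ for all of them. The lemma is then contradicted for large $d$. Hence $E_d\ge d^{-Kk_1}$ for all large $d$, and (b) fails.

**Stage 2: (c)⇒(a).** Follow the passage near each $t_i$, and a Nash section of $A_i$ in the interior of each $J_i$. Where their domains overlap, apply Lemma 4.3 and assign its maps to consecutive subintervals of $J'$.

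This produces a partition $-1=a_0<\dots<a_l=1$ and maps $\Psi_j$, analytic near $[a_{j-1},a_j]\times[0,1]$. On these rectangles $\Psi_j(t,s)\in X_t$, and

$$\Psi_j(t,1)=\Psi_{j+1}(t,0)\quad\text{for }t\text{ near }a_j.\tag{7}$$

Sections are regarded here as maps independent of $s$. The first and last maps are the passages at $\pm1$.

Choose smooth functions $s_j$ with values in $[0,1]$, equal to $0$ near $a_{j-1}$ and to $1$ near $a_j$. By (7), the pieces $\Psi_j(t,s_j(t))$ form a $C^\infty$ optimal tube.

**Stage 3: (c)⇒(d).** Keep the maps of Stage 2. Choose $\kappa>0$, smaller than a quarter of each $a_j-a_{j-1}$, so that each $\Psi_j$ is bounded and holomorphic on the complex $3\kappa$-neighbourhood of its rectangle. Define

$$\sigma(\zeta)=c_0\int_{-\infty}^\zeta e^{-\cosh x}\,dx,\qquad\sigma(+\infty)=1.$$

This function is entire and maps $\mathbb R$ into $(0,1)$. For $|\operatorname{Im}\zeta|\le1$,

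$$|\sigma'(\zeta)|\le c_0\exp\big(-e^{|\operatorname{Re}\zeta|}/4\big).\tag{8}$$

Put $\Lambda=\kappa^{-1}\log(4d)$ and

$$g_j(t)=\Psi_j\Big(t,\ \sigma\big(\Lambda(t-\tfrac{a_{j-1}+a_j}{2})\big)\Big).$$

By (8), for small $c$ and large $d$, the map $g_j$ is holomorphic and uniformly bounded on

$$a_{j-1}-\kappa\le\operatorname{Re}t\le a_j+\kappa,\qquad|\operatorname{Im}t|\le c/\Lambda.$$

Where two consecutive regions overlap, (8) puts the two values of $\sigma$ within $Ce^{-d}$ of $1$ and $0$, respectively. Identity (7) extends to complex $t$, so $|g_j-g_{j+1}|\le Ce^{-d}$ there.

Patch the $g_j$ with a fixed smooth partition of unity in $\operatorname{Re}t$. The result $g$ is bounded, has the end values $z^\pm$, and satisfies $|g_{\bar t}|\le Ce^{-d}$. For $t\in I$, it is within $Ce^{-d}$ of $X_t$.

Let $\Omega$ be the interior of the ellipse with foci $\pm1$ and semiminor axis $c/\Lambda$. The function

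$$G(t)=g(t)-\frac1\pi\int_\Omega\frac{g_{\bar\zeta}(\zeta)}{t-\zeta}\,dA(\zeta)$$

is holomorphic on $\Omega$ and within $Ce^{-d}$ of $g$. By (A6), a polynomial of degree $d$ approximates $G$ on $I$ within $C\Lambda e^{-cd/\Lambda}$. Take its real part, correct the end values, and apply (1). This proves (d). ∎

**Corollary 4.5.** Suppose that Assumption 1 holds and that $\mathbf U(t)$ is constant on each open interval of a finite partition of $I$. Then $E_d\le Ce^{-cd/\log d}$.

**Proof.** Use that partition as $\Sigma$. Take tubes $\gamma_k$ with $\eta(\gamma_k)\to\eta_\infty$. Along a subsequence, $\gamma_k(t_i)\to z_i\in Z_i$, and the sets $\gamma_k(\overline{J_i})$ converge in the Hausdorff metric. Each limit is a connected subset of the constant fibre over $J_i$, and contains $z_{i-1}$ and $z_i$. These limits determine a route for which the constant maps $z_i$ are passages. ∎

**Remark 4.6.** The corollary covers static semialgebraic obstacles, as well as the timed obstacle in the magnetic levitation example of [1]. The moving cube in the drone example of [1] is covered by Theorems 3.1 and 4.4.

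## 5 Case Study

We test the theorems on three tasks: (i) a corridor that starts to move, (ii) a jumping corridor, and (iii) a wait followed by a curved motion. All three come from one construction.

Let $n\ge2$, and let $\psi:I\times\mathbb R^{n-1}\to[0,\infty)$ be Lipschitz in its second argument, uniformly in $t$. Assume that $\{\psi\le c\}$ is bounded for some $c>0$. Given end values $v^\pm$, put

$$\mu_d=\inf\Big\{\sup_t\psi(t,p(t)):\ \deg p\le d,\ p(\pm1)=v^\pm\Big\}.$$

**Lemma 5.1.** If $\mu_d\to0$, there is a task in $\mathbb R^n$ with $\eta_\infty=-1$ and $E_d\asymp\mu_d$ for large $d$. It satisfies Assumption 1 if $\psi$ is semialgebraic.

**Proof.** Scale $\psi$ to be $\frac12$-Lipschitz, and regard it as a function of $y\in\mathbb R^n$ that ignores $y_n$. Put

$$Q_\pm(t,y)=\pm\sum_iy_i+\psi(t,y).$$

The function $Q_+$ is strictly increasing in each coordinate of $y$, and $Q_-$ is strictly decreasing. Let $\mathbf 1=(1,\dots,1)$. Take a large cube $\mathbf Y$, widths $w_i=1$, and

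$$\mathbf U(t)=\{y\in\mathbf Y:\ Q_+(t,y-2\cdot\mathbf 1)\ge0\ \text{ or }\ Q_-(t,y+2\cdot\mathbf 1)\ge0\}.$$

The end boxes have half-width $1$ and centres $(v^\pm,-\sum_iv_i^\pm)$.

Suppose that $\psi(t,p(t))\le\delta$ with $\delta$ small, and put $x=(p,-\sum_ip_i)$. Then $Q_\pm(t,x\mp\delta\mathbf 1)\le0$. By monotonicity, the open cube of half-width $2-\delta$ about $x$ is safe. The tube $(x-\mathbf 1,x+\mathbf 1)$ therefore has cost at most $-1+\delta$.

Conversely, let a tube with centre $x$ have cost $-1+\delta<0$. Its widths are at least $2-\delta$ and its clearance is at least $1-\delta$. So the open cube of half-width $2-\frac32\delta$ about $x$ lies in $\mathbf Y\setminus\mathbf U(t)$. Its two extreme corners give $Q_\pm(t,x\mp\frac32\delta\mathbf 1)\le0$. Adding these inequalities gives

$$\psi(t,x-\tfrac32\delta\mathbf 1)+\psi(t,x+\tfrac32\delta\mathbf 1)\le3n\delta.$$

Hence $\delta\ge0$ and $\psi(t,x)\le2n\delta$. The two directions prove the lemma. ∎

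**Remark 5.2.** Take $\psi=|v-f(t)|$ and $v^\pm=f(\pm1)$. Then $E_d$ is comparable to the best polynomial approximation error of $f$. By Bernstein's lethargy theorem [6], every nonincreasing null sequence is the error sequence of some continuous $f$. Both theorems therefore fail without Assumption 1.

### 5.1 A Corridor That Starts to Move

In Remark 5.2, take $f(t)=t_+^a$ with $a>0$ rational. Its best approximation error is of order $d^{-a}$ [6]. This gives a planar task with

$$E_d\asymp d^{-a}.$$

Every positive rational number is thus a convergence exponent.

### 5.2 A Jumping Corridor

Let $\psi(t,v)$ be the distance to the graph of $\operatorname{sgn}t$, completed by its vertical segment, and let $v^\pm=\pm1$. Sendov's theorem [16] approximates the completed graph of any bounded function within $O(\log d/d)$ in the Hausdorff metric. Hence $\mu_d=O(\log d/d)$.

Conversely, let $\psi\le\delta$ along $p$, with $\delta$ small. Then $|p-1|\le\delta$ on $[2\delta,3\delta]$, while $|p(-2\delta)-1|\ge1$. By (A6), $|p-1|\le3e^{Cd\delta}$ on the complex disc $|t|<4\delta$. Now (A7) gives $1\le3\delta^\lambda e^{Cd\delta}$. Therefore

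$$E_d\asymp\frac{\log d}{d}.$$

The term $o(1)$ in Theorem 4.4 cannot be dropped.

### 5.3 A Wait Followed by a Curved Motion

Take $v^-=(1,1)$, $v^+=(2,\frac12)$, and

$$\psi(t,v)=\min\big\{1,\ |v_1v_2-1|+(-t)_+|v_1-1|+(|v|-3)_+\big\}.$$

A smooth path can wait until $t=0$ and then follow the hyperbola $v_1v_2=1$. It gives a smooth optimal tube, so $E_d\le Ce^{-cd/\log d}$.

For the reverse bound, suppose that $\psi\le e^{-L}$ along a polynomial $p$ of large degree $d$, where $L=Kd/\log d$. Put $\rho=L/(4d)$ and $F_i(\theta)=p_i(\cos\theta)$. By (A6), on the strip $|\operatorname{Im}\theta|\le\rho$,

$$|F_i|\le4e^{L/4},\qquad|F_1F_2-1|\le e^{-L/2}.$$

Thus $F_1$ has no zeros there. The branch $G=\log F_1$ with $G(\pi)=0$ satisfies $|\operatorname{Re}G|\le L$ and is real on $\mathbb R$. The Borel–Carathéodory inequality gives $|G|\le CL$ on the strip of half the width.

The waiting constraint gives $|G|\le4e^{-L}$ on $[2\pi/3,\pi]$. Apply (A7) along consecutive real intervals of length $\rho$. After at most $\pi/\rho$ steps,

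$$\log2=|G(0)|\le CL\exp\big(-L\lambda^{\pi/\rho}\big),$$

where $\lambda\in(0,1)$ is absolute. If $K\ge8\pi\log(1/\lambda)$, then $\lambda^{\pi/\rho}\ge d^{-1/2}$ and the right side tends to zero. This contradiction proves

$$E_d=e^{-\Theta(d/\log d)}.$$

### Discussion and Comparison

Table 1 summarizes the results.

**Table 1.** Loss of polynomial tubes.

| Unsafe set | $C^\infty$ optimal tube | Loss $E_d$ |
|---|---|---|
| Arbitrary continuous motion | Unrestricted | Any nonincreasing null rate |
| Semialgebraic | Does not exist | $d^{-\alpha+o(1)}$ with $0<\alpha<\infty$ |
| Semialgebraic | Exists | $O(e^{-cd/\log d})$, sharp in general |
| Semialgebraic, static or switched | Always exists | $O(e^{-cd/\log d})$ |

The density arguments used in [3, 4] give $E_d\to0$ in this setting. Jackson's theorem, applied to a given smooth optimal tube, gives decay faster than every power. Theorem 4.4 improves that decay by redesigning the tube for each degree. It also proves the converse: fast convergence of the optimal *values* forces a smooth optimal tube to exist, with no assumption that the polynomial optimizers converge.

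## 6 Conclusion and Future Work

For semialgebraic unsafe sets, the margin of polynomial STTs converges with a well-defined positive exponent. If that exponent is infinite, the convergence is at least almost exponential. Which case occurs is decided by the existence of analytic passages at finitely many times.

These results are asymptotic for a fixed task, and they concern the exact ROP. They do not bound sampling error, solver time or control effort. It remains open whether a finite exponent is always rational, and how the constants depend on the obstacles.

## Appendix A. Standard Results Used in the Proofs

**(A1) Semialgebraic sets** [17]. Sets defined by first-order formulas over the real field are semialgebraic. Points can be chosen semialgebraically from the nonempty members of a semialgebraic family. A semialgebraic function is Nash on the cells of a suitable cylindrical decomposition into Nash cells. A closed semialgebraic set is a finite union of sets $\{q_1\ge0,\dots,q_s\ge0\}$ with polynomials $q_j$. A positive semialgebraic function of one variable is asymptotic to some $cx^a$, with $a\in\mathbb Q$, as $x\to0^+$, and likewise as $x\to\infty$.

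**(A2) Hardt triviality** [17, Section 9.3]. Let $X\subseteq\mathbb R^k\times\mathbb R^N$ be semialgebraic. There is a finite semialgebraic partition of $\mathbb R^k$ such that, over each part $B$, the set $X$ is semialgebraically homeomorphic to a product $B\times F$, compatibly with the projection.

**(A3) Yomdin–Gromov paths** [11; 12, Theorem 1]. Two points in one component of a compact semialgebraic set $Z\subseteq[-R,R]^N$ are joined by a semialgebraic $C^r$ path $\mathbb R\to Z$ that is constant for $s\le1/3$ and for $s\ge2/3$. Its complexity and $C^r$ norm are bounded in terms of $r,R,N$ and the complexity of $Z$. In a semialgebraic family, the path can be chosen semialgebraically in the parameters and the two points.

To obtain this form, join the points by an arc of bounded complexity, using (A2). Cover the arc by boundedly many Yomdin–Gromov $C^{r+1}$ charts. Concatenate pieces of these charts, flattening each at its ends with a fixed polynomial. The last assertion is semialgebraic choice among paths of bounded complexity.

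**(A4) Derivative bounds** (cf. [11, Section 4.2]). Let $f$ be a semialgebraic map on a subinterval of $I$, with $|f|\le R$. There is a finite exceptional set, containing the ends, such that $|\partial^kf|\le C\rho^{-k}$ for $k\le r$ at angular distance $\rho$ from it. Its size and $C$ depend only on $r,R,N$ and the complexity of $f$. The set depends semialgebraically on parameters.

Indeed, $\partial=-\sqrt{1-t^2}\,d/dt$ preserves semialgebraicity. Cut wherever a coordinate of $f$ fails to be $C^{r+1}$, or one of its first $r+1$ angular derivatives changes sign. Monotonicity then bounds $|\partial^kf|$ by $4/\rho$ times the supremum of $|\partial^{k-1}f|$ within angular distance $\rho/2$. Induct on $k$.

**(A5) Greenberg's theorem** [13]. Let $q_1,\dots,q_s\in\mathbb R[t,z]$. For every $k$ there is $k'$ with the following property. If a Nash germ $P$ at $0$ satisfies $q_j(t,P(t))=O(t^{k'})$ for all $j$, then some Nash germ $g=P+O(t^k)$ satisfies $q_j(t,g(t))\equiv0$ for all $j$.

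**(A6) Polynomial approximation** [5, 6]. If $\deg p\le d$ and $|p|\le M$ on $I$, then, for $t\in I$ and $\theta\in\mathbb C$,

$$|p^{(r)}(t)|\le M\min\{d^{2r},\,C_r\Delta_d(t)^{-r}\},\qquad|p(\cos\theta)|\le Me^{d|\operatorname{Im}\theta|}.$$

Jackson's theorem approximates a periodic $C^r$ function $G$ within $C_rd^{-r}\sup|G^{(r)}|$ by a trigonometric polynomial of degree $d$, which can be taken even if $G$ is even. The same bound holds for algebraic polynomials on $I$ when $d\ge r$.

Suppose that a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. Bernstein's theorem approximates it on $I$ within $2M\varrho^{-d}/(\varrho-1)$ by a polynomial of degree $d$.

**(A7) Two-constants theorem** [18]. Let a plane domain $\Omega$ contain a nondegenerate segment $K_0$ and a compact set $K_1$. Let $G$ be holomorphic with $|G|\le M$ on $\Omega$ and $|G|\le\delta M$ on $K_0$, where $\delta\le1$. Then $|G|\le\delta^\lambda M$ on $K_1$. The constant $\lambda\in(0,1)$ depends only on $(\Omega,K_0,K_1)$ up to similarity.
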